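\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\NC}{\mathrm{N}_C}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A short pathwise proof of convergence for\\
penalized stochastic subgradient flows}
\author{Claude}
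\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luke, Schnebel, Staudigl, Peypouquet and Qu showed that a subgradient flow with
an exterior penalty and square-integrable Brownian noise converges almost surely
to a constrained minimizer, provided the Attouch--Czarnecki condition holds. We
give a short proof of this theorem under the same hypotheses. The noise in the
energy inequality is affine in the reference point. Consequently, once two fixed
local martingales have converged, the inequality can be restarted on each sample
path at a cluster point of that path. The only stochastic tools are It\^o
calculus and Doob's convergence theorem.
\end{abstract}

\section{Introduction}

We consider the constrained convex problem
\begin{equation}\label{eq:Opt}\tag{Opt}
\min\{\Phi(x)\mid x\in C\},
\end{equation}
whose feasible set $C\subset\R^d$ is described by a penalty function $\Psi$.
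The hypotheses throughout are those of \cite{LSSPQ}.

\begin{assumption}\label{ass:Phi}
The function $\Phi:\R^d\to(-\infty,\infty]$ is proper, convex and lower
semicontinuous, and $\dom\partial\Phi$ has an interior point. The set $C$ is
closed and convex. The operator $\partial\Phi+\NC$ is maximally monotone, and its
set of zeros $\Sol$ is nonempty.
\end{assumption}

\begin{assumption}\label{ass:Psi}
The function $\Psi:\R^d\to[0,\infty)$ is convex, has a Lipschitz gradient, and
vanishes exactly on $C$.
\end{assumption}

The monotone operator $\partial(\Phi+\iota_C)$ extends $\partial\Phi+\NC$. By
maximality the two coincide, so $\Sol=\argmin_C\Phi$.

Fix a positive, non-decreasing, absolutely continuous weight $\beta$ on
$[0,\infty)$. The noisy penalty method for \eqref{eq:Opt} is the stochastic
differential inclusion
\begin{equation}\label{eq:SDI}\tag{SDI}
\mathrm{d}X(t)+\partial\Phi(X(t))\dd t+\beta(t)\nabla\Psi(X(t))\dd t
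\ni\sigma(t,X(t))\dd W(t),\qquad X(0)=\xi .
\end{equation}
The main convergence theorem of Luke, Schnebel, Staudigl, Peypouquet and Qu
\cite[Theorem~4.4]{LSSPQ} states that $X(t)$ converges almost surely to a random
point of $\Sol$ if $\beta$ grows and $\sigma$ decays fast enough
(Assumptions~\ref{ass:AC} and~\ref{ass:noise} below). We reprove it in full as
Theorem~\ref{th:main}.

There are two obstacles. The trajectory need not be feasible, so the objective
gap has no sign. Also, the limit is random and depends on the whole future, so it
cannot be inserted as a reference point in an It\^o integral. We deal with them
as follows.
\begin{itemize}
\item Up to an integrable deterministic error, the penalized gap dominates one
non-negative, time-independent function whose zero set is $\Sol$
(Lemma~\ref{lem:merit}). A single estimate then controls both feasibility and
optimality.
\item We apply It\^o's formula at one reference point only. Moving that point to
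$z$ is an algebraic operation, which changes the noise term by
$-\inner{z,\int\sigma\dd W}$. The energy inequality therefore holds on almost
every path for all $z\in\Sol$ at once (Lemma~\ref{lem:energy}), and $z$ may be
chosen after the path is known.
\end{itemize}

\subsection{Related literature}

The noise-free system was analysed by Attouch and Czarnecki \cite{AC}, and in
greater generality in \cite{ACC}. The proof in \cite{LSSPQ} passes through
Proposition~3.3 and Lemmas~4.2 and~4.3 of that paper. It applies a continuous-time
Robbins--Siegmund theorem to show that $\norm{X(t)-z}$ converges outside a null
set depending on $z$, and removes this dependence by approximation from a
countable dense subset of $\Sol$. It then finds a cluster point in $\Sol$ from
separate estimates in expectation for the penalty and for the positive and
negative parts of the penalized gap. Those estimates use a priori moment bounds on
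$X$. The same combination of Robbins--Siegmund and density is used for unpenalized
flows in \cite[Theorem~3.1]{MFA} and \cite[Theorem~4.1]{GPS}, and in discrete time
in \cite[Proposition~2.3]{CP}. The proof below needs no moment of $X$ and no
approximation of reference points, and it skips the intermediate statement that
the distances $\norm{X(t)-z}$ converge.

Several ingredients are borrowed. Spending half of the penalty in the
Fenchel--Young inequality is a device from the proof of \cite[Theorem~2.1]{AC}.
The maximum of the objective gap and the constraint residual is the classical
improvement function of constrained optimization; see, for example, \cite{SS}.
Applying Doob's theorem to a non-negative majorant is the idea behind \cite{RS}.
Concluding from one cluster point in $\Sol$ is the usual end of a quasi-Fej\'er
argument, and \cite{LSSPQ} ends this way too. Finally, the process
$\int\sigma\dd W$ is used in the study of time averages in
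\cite[Proposition~3.5]{LSSPQ}, where it gives a bound uniform in the reference
point, and in \cite[Theorem~4.1(d)]{GPS}. Our observation is that it controls the
trajectory itself, and that this makes the steps listed above unnecessary.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and recalls Doob's theorem.
Section~\ref{sec:main} completes the setting and contains the whole proof.
Section~\ref{sec:conclusion} discusses its scope.

\section{Notation and preliminaries}\label{sec:prelim}

\paragraph{Convex analysis}
We write $\partial\Phi$ for the convex subdifferential, $\iota_C$ for the function
equal to $0$ on $C$ and $+\infty$ elsewhere, and $\NC=\partial\iota_C$ for the
normal cone. The conjugate of $\Psi$ and the support function of $C$ are
\[
\Psi^*(q)=\sup_{x\in\R^d}\{\inner{q,x}-\Psi(x)\},\qquad
\mathsf{s}_C(q)=\sup_{x\in C}\inner{q,x}.
\]
The Frobenius norm is denoted by $\norm{\cdot}_{\rm F}$.

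\paragraph{Probability}
The process $W$ is an $m$-dimensional Brownian motion on a filtered space
$(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfying the usual
conditions. Doob's convergence theorem \cite[Theorem~1.3.15]{KS} says that a
continuous supermartingale $Y$ with $\sup_t\Ex|Y(t)|<\infty$ has an almost surely
finite limit as $t\to\infty$. It applies to continuous martingales bounded in
$L^2$. It also applies to non-negative continuous local martingales with
$\Ex Y(0)<\infty$, which are supermartingales by Fatou's lemma.

\section{Penalized subgradient evolution equations}\label{sec:main}

\subsection{Strong solutions}

We use the solution concept of \cite[Definition~4.1]{LSSPQ}. The initial value
$\xi$ is $\mathcal F_0$-measurable and square integrable.

\begin{definition}\label{def:sol}
A continuous adapted process $X$ with values in the closure of $\dom\Phi$ is a
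\emph{strong solution} of \eqref{eq:SDI} if there is a continuous adapted process
$K$ of locally bounded variation, with $K(0)=0$, such that almost every path
satisfies
\begin{gather}
X(t)=\xi-K(t)-\int_0^t\beta(r)\nabla\Psi(X(r))\dd r+\int_0^t\sigma(r,X(r))\dd W(r),
\label{eq:S1}\\
\int_s^t\inner{X(r)-z,\mathrm{d}K(r)}\ \ge\ \int_s^t\bigl(\Phi(X(r))-\Phi(z)\bigr)\dd r
\label{eq:S2}
\end{gather}
for all $0\le s\le t$ and $z\in\dom\Phi$.
\end{definition}

\begin{remark}
Condition \eqref{eq:S2} involves no stochastic integral. It is the meaning of
$\mathrm{d}K\in\partial\Phi(X)\dd t$ along a path. Since both sides are continuous
in the finite-dimensional parameter $(s,t,z,\Phi(z))$, letting its null set depend
on $(s,t,z)$ would define the same solutions. For existence and uniqueness see
\cite{Cepa,PR}; our argument applies to any solution.
\end{remark}

The two remaining hypotheses concern the weight and the noise.

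\begin{assumption}[Attouch--Czarnecki condition \cite{AC}]\label{ass:AC}
Each $q$ in the range of $\NC$ satisfies
\[
\int_0^\infty\beta(t)\Bigl[\Psi^*\Bigl(\frac{q}{\beta(t)}\Bigr)
-\mathsf{s}_C\Bigl(\frac{q}{\beta(t)}\Bigr)\Bigr]\dd t<\infty .
\]
\end{assumption}

\begin{assumption}\label{ass:noise}
The map $\sigma:[0,\infty)\times\R^d\to\R^{d\times m}$ is measurable, and
$\sigma(t,\cdot)$ is $\ell(t)$-Lipschitz for some $\ell\in L^2(0,\infty)$. The
function $\Sigma(t)=\sup_x\norm{\sigma(t,x)}_{\rm F}$ belongs to $L^2(0,\infty)$.
\end{assumption}

\subsection{Almost sure convergence}

Let Assumptions~\ref{ass:Phi}--\ref{ass:noise} hold and let $X$ be a strong
solution. Move the origin to a point of $\Sol$ and subtract a constant from
$\Phi$, so that
\[
0\in\Sol\qquad\text{and}\qquad\Phi(0)=\min_C\Phi=0 .
\]
This preserves the hypotheses. In particular, a translation changes $\Psi^*$ and
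$\mathsf{s}_C$ by the same linear function and leaves the range of $\NC$ unchanged.
Define
\[
f(x)=\max\bigl\{\Phi(x),\ \tfrac12\beta(0)\Psi(x)\bigr\}.
\]
This function is non-negative and lower semicontinuous. It vanishes exactly when
$x\in C$ and $\Phi(x)\le0$, that is, exactly on $\Sol$.

\begin{lemma}\label{lem:merit}
There is an integrable function $a:[0,\infty)\to[0,\infty]$ such that
\begin{equation}\label{eq:merit}
f(x)\le\Phi(x)+\beta(t)\Psi(x)+a(t)\qquad\text{for all }x\in\R^d,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $0\in\Sol$, there is $p\in\NC(0)$ with $-p\in\partial\Phi(0)$. Put
$a(t)=\frac12\beta(t)\Psi^*(2p/\beta(t))$, which is non-negative because
$\Psi(0)=0$. As $\mathsf{s}_C$ vanishes on the cone $\NC(0)$,
Assumption~\ref{ass:AC} with $q=2p$ says that $a$ is integrable. The subgradient
inequality and the definition of $\Psi^*$ give
\[
-\Phi(x)\le\inner{p,x}\le\tfrac12\beta(t)\Psi(x)+a(t).
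\]
So the right side of \eqref{eq:merit} is at least
$\frac12\beta(t)\Psi(x)\ge\frac12\beta(0)\Psi(x)$. It is also at least $\Phi(x)$,
because $\Psi$ and $a$ are non-negative.
\end{proof}

Next define two continuous local martingales and a deterministic function by
\[
B(t)=\int_0^t\sigma(r,X(r))\dd W(r),\quad
M(t)=\int_0^t\inner{X(r),\mathrm{d}B(r)},\quad
c(t)=\int_0^t\bigl(a+\tfrac12\Sigma^2\bigr)\dd r .
\]
The function $c$ increases to a finite limit $c(\infty)$. For $z\in\R^d$ put
\[
R_z(t)=c(t)+M(t)-\inner{z,B(t)} .
\]

\begin{lemma}\label{lem:energy}
On one event of probability one, for all $z\in\Sol$ and all $0\le s\le t$,
\begin{equation}\label{eq:energy}
\tfrac12\norm{X(t)-z}^2+\int_s^t f(X(r))\dd r
\ \le\ \tfrac12\norm{X(s)-z}^2+R_z(t)-R_z(s).
\end{equation}
\end{lemma}

\begin{proof}
Write \eqref{eq:S1} as $X=\xi-V+B$, where
$V(t)=K(t)+\int_0^t\beta\nabla\Psi(X)\dd r$. By It\^o's formula and
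$\norm{\sigma}_{\rm F}\le\Sigma$, almost surely, for all $s\le t$,
\[
\tfrac12\norm{X(t)}^2-\tfrac12\norm{X(s)}^2
\le-\int_s^t\inner{X,\mathrm{d}V}+M(t)-M(s)+\tfrac12\int_s^t\Sigma^2\dd r .
\]
Fix a path on which this inequality, \eqref{eq:S1} and \eqref{eq:S2} hold, and
take any $z\in\Sol$. Subtracting the identity
$\inner{z,X(t)-X(s)}=-\int_s^t\inner{z,\mathrm{d}V}+\inner{z,B(t)-B(s)}$ gives
\[
\tfrac12\norm{X(t)-z}^2-\tfrac12\norm{X(s)-z}^2
\le-\int_s^t\inner{X-z,\mathrm{d}V}-\int_s^ta\dd r+R_z(t)-R_z(s).
\]
We have $\Phi(z)=\Psi(z)=0$, and hence $\inner{x-z,\nabla\Psi(x)}\ge\Psi(x)$ by
convexity. Together with \eqref{eq:S2} and Lemma~\ref{lem:merit}, this yields
\[
\int_s^t\inner{X-z,\mathrm{d}V}+\int_s^ta\dd r
\ge\int_s^t\bigl(\Phi(X)+\beta\Psi(X)+a\bigr)\dd r\ge\int_s^tf(X)\dd r .\qedhere
\]
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}[{\cite[Theorem~4.4]{LSSPQ}}]\label{th:main}
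Under Assumptions~\ref{ass:Phi}--\ref{ass:noise}, every strong solution $X$ of
\eqref{eq:SDI} has the following properties.
\begin{itemize}
\item[\rm(a)] There is a random variable $X_\infty$ with values in
$\Sol=\argmin_C\Phi$ such that $X(t)\to X_\infty$ almost surely.
\item[\rm(b)] Almost surely $\Psi(X(t))\to0$. If $\Phi$ is continuous, then also
$\Phi(X(t))\to\min_C\Phi$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
Taking $z=0$ and $s=0$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:Y}
0\le\tfrac12\norm{X(t)}^2+\int_0^tf(X(r))\dd r
\le\tfrac12\norm{\xi}^2+c(\infty)+M(t)=:Y(t).
\end{equation}
Thus $Y$ is a non-negative continuous local martingale with $\Ex Y(0)<\infty$.
Moreover $B$ is a martingale with
$\Ex\norm{B(t)}^2\le\int_0^\infty\Sigma^2\dd r$. By Doob's theorem, $M$ and $B$
have finite limits almost surely.

Fix a path on which both limits exist and Lemma~\ref{lem:energy} holds. On this
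path, $R_z$ has a finite limit for every $z$. By \eqref{eq:Y}, $X$ is bounded and
$\int_0^\infty f(X(r))\dd r<\infty$. We can therefore choose times $s_n\to\infty$
such that $f(X(s_n))\to0$ and $X(s_n)$ converges to some point $z$. Lower
semicontinuity gives $f(z)=0$, so $z\in\Sol$. Now apply \eqref{eq:energy} with this
$z$ and $s=s_n$:
\[
\sup_{t\ge s_n}\tfrac12\norm{X(t)-z}^2
\le\tfrac12\norm{X(s_n)-z}^2+\sup_{t\ge s_n}\bigl|R_z(t)-R_z(s_n)\bigr|
\xrightarrow[n\to\infty]{}0 .
\]
Hence $X(t)\to z$. The limit equals $\lim_{k\to\infty}X(k)$ almost surely and so
defines a random variable. This proves (a). Part (b) follows by continuity, since
$\Psi=0$ and $\Phi=\min_C\Phi$ on $\Sol$.
\end{proof}

The bound \eqref{eq:Y} also gives convergence in mean square.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, $\Ex\sup_{t\ge0}\norm{X(t)}^2<\infty$ and
$\Ex\norm{X(t)-X_\infty}^2\to0$.
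\end{corollary}

\begin{proof}
Since $Y$ is a supermartingale, $\Ex\norm{X(t)}^2\le2\Ex Y(0)$. The It\^o isometry
then gives $\Ex M(t)^2\le2\Ex Y(0)\int_0^\infty\Sigma^2\dd r$. By Doob's $L^2$
maximal inequality $\sup_t|M(t)|$ is integrable, and by \eqref{eq:Y} so is
$\sup_t\norm{X(t)}^2$. Dominated convergence completes the proof.
\end{proof}

\begin{remark}
To show that a given solution converges to a point of $\argmin_C\Phi$, we used
one zero of $\partial\Phi+\NC$ and Assumption~\ref{ass:AC} for the single vector
$2p$. Monotonicity of $\beta$ entered only through $\inf\beta>0$. The Lipschitz
conditions and the interior point of $\dom\partial\Phi$ matter only for
well-posedness.
\end{remark}

\section{Conclusion and perspectives}\label{sec:conclusion}

Almost sure convergence of \eqref{eq:SDI} follows from one pathwise inequality
used twice: at a fixed minimizer to make the noise converge, and at a cluster
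point to make the trajectory converge. Some form of martingale convergence is
unavoidable, since for $\Phi=\Psi=0$ we have $X=\xi+B$ and
Theorem~\ref{th:main} says exactly that $B$ converges.

\paragraph{Monotone operators}
If $\partial\Phi$ is replaced by a general maximally monotone operator,
trajectories need not converge even without noise, as a planar rotation shows
\cite[Remark~2.1]{AC}. The ergodic estimates of \cite{LSSPQ} for that setting, and
its discrete-time scheme, are separate results that we have not revisited.

\paragraph{Hilbert spaces}
The proof relies on finite dimension to extract a convergent sequence $X(s_n)$.
A weakly convergent sequence would not make $\norm{X(s_n)-z}$ small, so a
stochastic version of the weak convergence theorem \cite[Theorem~3.1]{AC} would
need a further argument.

\begin{thebibliography}{99}

\bibitem{ACC}
H.~Attouch, A.~Cabot, and M.-O.~Czarnecki.
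Asymptotic behavior of nonautonomous monotone and subgradient evolution equations.
\emph{Trans. Amer. Math. Soc.}, 370(2):755--790, 2018.

\bibitem{AC}
H.~Attouch and M.-O.~Czarnecki.
Asymptotic behavior of coupled dynamical systems with multiscale aspects.
\emph{J. Differential Equations}, 248(6):1315--1344, 2010.

\bibitem{Cepa}
E.~C\'epa.
\'Equations diff\'erentielles stochastiques multivoques.
In \emph{S\'eminaire de Probabilit\'es XXIX}, Lecture Notes in Math. 1613,
pages 86--107. Springer, 1995.

\bibitem{CP}
P.~L.~Combettes and J.-C.~Pesquet.
Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random
sweeping. \emph{SIAM J. Optim.}, 25(2):1221--1248, 2015.

\bibitem{GPS}
J.~G.~Garrido, P.~P\'erez-Aros, and M.~Staudigl.
Stochastic differential inclusions driven by maximal monotone operators with empty
interiors. arXiv:2602.23145, 2026.

\bibitem{KS}
I.~Karatzas and S.~E.~Shreve.
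\emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{LSSPQ}
D.~R.~Luke, J.-C.~Schnebel, M.~Staudigl, J.~Peypouquet, and S.~Qu.
Asymptotic behaviour of coupled random dynamical systems with multiscale aspects.
arXiv:2601.15411, 2026. Statement numbers refer to the revised version.

\bibitem{MFA}
R.~Maulen-Soto, J.~Fadili, and H.~Attouch.
An SDE perspective on stochastic convex optimization. arXiv:2207.02750, 2022.

\bibitem{PR}
E.~Pardoux and A.~R\u{a}\c{s}canu.
\emph{Stochastic Differential Equations, Backward SDEs, Partial Differential
Equations}. Springer, 2014.

\bibitem{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}, pages 233--257.
Academic Press, 1971.

\bibitem{SS}
C.~Sagastiz\'abal and M.~Solodov.
An infeasible bundle method for nonsmooth convex constrained optimization without
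a penalty function or a filter. \emph{SIAM J. Optim.}, 16(1):146--169, 2005.

\end{thebibliography}
\end{document}
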